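\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\HS}{\mathrm{HS}}

\title{Optimal Sampling for Koopman-based Lyapunov Functions:\\
Sharp Rates and the Critical Trajectory Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Ye represent the Lyapunov function of a stable system by an operator on a linear--radial reproducing kernel Hilbert space (RKHS), and state an error bound for its estimate in terms of the fill distance of the samples. We determine how small the error can be made. We consider noise-free data, the decay rate $|x|^2$, and maps of the unit ball of $\mR^d$, $d\ge2$, that are conjugate to an invertible linear contraction through an unknown diffeomorphism in a sufficiently smooth Sobolev ball. For $m$ trajectories of any common length, we find the minimax error up to logarithmic factors, both for uniformly drawn initial states and for the best initial states that can be prescribed in advance. The exponents are determined by dimensions of Kaplan--Yorke type. Prescribed snapshot pairs are polynomially less efficient than trajectories if and only if the Jacobian satisfies an explicit stiffness inequality. In that case the best exponent is first reached at trajectory length $\tau\log m$, with $\tau$ explicit. A single interpolation estimator attains all these rates. Under the original smoothness hypotheses, with an integer kernel order, no estimator has any guaranteed rate in Hilbert--Schmidt norm.
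\end{abstract}

\noindent\textbf{Keywords:} Nonlinear systems, Koopman operator, Lyapunov function, Minimax lower bound, Experimental design

\section{Introduction}
A Lyapunov function of a stable system $x_{t+1}=f(x_t)$ is obtained by summing a decay rate along trajectories. Tang and Ye \cite{TY} write this sum as a \emph{kernel quadratic form} $v(x)=\langle\kappa(x,\cdot),P\kappa(x,\cdot)\rangle$ on the linear--radial RKHS of \cite{TY0}, where $P$ solves an operator algebraic Lyapunov equation (ALE). They estimate $P$ by kernel extended dynamic mode decomposition (kEDMD) and state a Hilbert--Schmidt (HS) error bound involving the fill distance. Their theory concerns independent snapshot pairs, while their experiment uses trajectories. This leaves open \emph{what the best possible error is, and whether the way of collecting data affects it}.

Other error analyses of kernel and Koopman constructions of Lyapunov functions give upper bounds for particular methods \cite{GHRW,GHH,BM,T}. A different criterion, the probability that a learned certificate fails along a new trajectory, is bounded in \cite{Boffi}, and a minimax rate for such a criterion was recently obtained for a parametric family of control systems \cite{KM}. Lower bounds for learning a vector field from short or long noisy trajectories appear in \cite{SS}. These works do not determine the optimal error of $v$ or $P$ as a function of the initial states and the trajectory length.

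For the map $f$ itself, the answer is classical. A function in $W^{\nu,p}$, $p\ge2$, can be recovered in $W^{q,2}$ from $m$ values with error $m^{-(\nu-q)/d}$. Evenly spread points achieve this, and adaptively chosen points do no better \cite{NT,KU}. Adaptivity is known to help in computing a \emph{single} trajectory \cite{Kac}, since most of the state space is then irrelevant. A Lyapunov function is required on the whole state space, so one might expect evenly spread points to remain optimal.

They need not be. At time $t$, all trajectories lie in a small, flat set, and an error of $f$ on that set changes $v$ everywhere. This resembles covariate shift in regression \cite{PMW}, except that here the shift is produced by the unknown map. Prescribed points can follow the shrinking of the set by clustering at the origin, but they cannot follow its flattening, because its orientation is unknown. Trajectories follow both.

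We quantify this effect for noise-free data, the decay rate $|x|^2$, and the class of linearizable $W^{\nu,p}$ systems in Definition~\ref{def:class}. We treat the HS error of $P$ (index $q=s$, the kernel order) and the $L^2$ error of $v$ ($q=0$), assuming that $2\le p<\infty$ and that $\nu$ is an integer exceeding $\lceil q\rceil+1+d/p$.
\begin{itemize}
\item For $m$ trajectories of $T+1$ steps, the minimax error is, up to logarithmic factors,
\[
m^{-(\nu-q)/d}+h_T^{\,\nu-q-\gamma}.
\]
Section~\ref{sec:dim} gives $h_T$ and $\gamma$ explicitly, for uniform initial states and for the best prescribed ones. The lower bound holds for all estimators, and one estimator attains it. (See Sections~\ref{sec:lower} and~\ref{sec:upper}.)
\item Let $F$ be the Jacobian, known up to similarity, and $r(F)$ its spectral radius. Every prescribed set of snapshot pairs is polynomially less efficient than trajectories if and only if $|\det F|<r(F)^{p(\nu+2)}$. We find the exact constant $\tau$ for which length $\tau\log m$ closes the gap. (See Corollary~\ref{cor:main}.)
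\item Extra smoothness is necessary. For integer $s$, the hypotheses of \cite[Theorem~2]{TY} allow no rate for any estimator, so that theorem does not hold as stated. (See Proposition~\ref{prop:norate}.)
\end{itemize}
In the example of Section~\ref{sec:example}, where $\nu=d/2+2$, an $L^2$ error $\epsilon$ costs about $\epsilon^{-d/3}$ prescribed pairs, but $O(\epsilon^{-2})$ pairs taken along trajectories.

\section{Preliminaries}
Throughout, $d\ge2$ and $\mX$ is the closed unit ball of $\mR^d$. We fix an invertible real matrix $F$ with $\|F\|<1$; every invertible stable matrix is similar to such an $F$. The moduli of its eigenvalues are $e^{-a_1}\ge\dots\ge e^{-a_d}$.

\subsection{Systems and Their Lyapunov Operators}
Let
\[
\cG^{q,p}=\{x\mapsto x\cdot u(x):\ u\in W^{q,p}(\mX,\mR^d)\},
\]
normed by the infimum of $\|u\|_{W^{q,p}}$ over all representations. Maps are treated componentwise. Fix $s>d/2$ and a radial kernel $\kappa^=$ whose RKHS is $W^{s,2}(\mX)$. The RKHS $H$ of $\kappa(x,y)=(x\cdot y)\kappa^=(x,y)$ is $\cG^{s,2}$, with an equivalent norm \cite[Lemma~2]{TY}. We also fix
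\begin{equation}\label{eq:standing}
q\in\{0,s\},\qquad 2\le p<\infty,\qquad \nu\in\mathbb N,\qquad \nu>\bar q+1+d/p,\quad\text{where }\bar q=\lceil q\rceil .
\end{equation}

\begin{definition}\label{def:class}
The class $\cF$ consists of the maps $f=\theta\circ F\circ\theta^{-1}$, where $\theta$ is a diffeomorphism of $\mX$ onto itself with $\|\theta\|_{\cG^{\nu,p}},\|\theta^{-1}\|_{\cG^{\nu,p}}\le R$. The radius $R$ is fixed and sufficiently large in terms of $d,\nu,p$.
\end{definition}

This is the linearizability hypothesis of \cite{TY}, with a Sobolev ball in place of the class $\Phi^s=\{x\cdot u(x):u\in C^s\}$. For $p=2$, the ball lies in a smoother linear--radial RKHS. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d,F,\kappa,R$ and the parameters in \eqref{eq:standing}. The symbols $\lessapprox$ and $\approx$ also hide a fixed power of $\log m$, for $m$ sufficiently large.

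Write $G(z)=\Psi(z)z$ and $\theta^{-1}(x)=\Psi'(x)x$ with matrix functions $\Psi,\Psi'$. Then $G(F^t\theta^{-1}(x))=\Psi(F^t\theta^{-1}(x))F^t\Psi'(x)x$. Since $W^{\nu,p}\subset C^{\bar q+1}$, it follows that
\begin{equation}\label{eq:decay}
\|G\circ F^t\circ\theta^{-1}\|_{C^{\bar q+1}}+\|G\circ F^t\circ\theta^{-1}\|_{\cG^{q,2}}\lesssim\|F^t\|\,\|G\|_{\cG^{\nu,p}} .
\end{equation}
Composition with $\theta^{-1}$ and multiplication by $C^{\bar q}$ functions are bounded on $\cG^{q,2}$, by interpolation between $L^2$ and $W^{\bar q,2}$.

Let $Ag=g\circ f$ be the Koopman operator, $e_i(x)=x_i$, and $(g\times g')k=\langle g',k\rangle g$. The decay rate $|x|^2$ corresponds to $Q=\sum_ie_i\times e_i$. The Lyapunov function and, for $q=s$, the solution of the ALE $APA^*-P=-Q$ are
\begin{equation}\label{eq:P}
v(x)=\sum_{t\ge0}|f^t(x)|^2,\qquad P=\sum_{t\ge0}A^tQA^{*t}=\sum_{t\ge0}\sum_{i=1}^d(f^t)_i\times(f^t)_i .
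\end{equation}
Both series converge by \eqref{eq:decay} with $G=\theta$. No assumption on the spectrum of $A$ is needed. The two errors are
\[
\err_s=\|\hat P-P\|_{\HS},\qquad \err_0=\|\hat v-v\|_{L^2(\mX)} .
\]

\subsection{Data and Minimax Error}
From initial states $x^{(1)},\dots,x^{(m)}$ we observe the exact pairs $(f^t(x^{(i)}),f^{t+1}(x^{(i)}))$ for $0\le t\le T$. Thus $T=0$ means snapshot pairs. A \emph{design} is a joint law of the initial states, possibly deterministic. It may depend on $m$, $T$ and $\cF$, and hence on $F$, but not on $\theta$.

The \emph{minimax error} of a design is the infimum of those $\epsilon$ for which some estimator has $\Pr(\err_q>\epsilon)\le1/8$ for every $f\in\cF$. We write $\cR_{\rm unif}(m,T)$ for the minimax error of independent uniform initial states, and $\cR_{\rm opt}(m,T)$ for its infimum over all designs.

\subsection{Standard Estimates}
\begin{lemma}[\cite{BB,BS,Wil,HW}, respectively]\label{lem:tools}
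\begin{enumerate}
\item[(a)] For an integer $\nu>1+d/p$, the space $W^{\nu,p}(\mX)$ is an algebra, is preserved by composition with $W^{\nu,p}$ diffeomorphisms, and contains their inverses. The bounds depend only on the norms involved and on a lower bound for the absolute Jacobian determinant.
\item[(b)] If $u\in W^{\nu,p}(\mB)$ on a ball $\mB$ of radius $\ell$, some polynomial $\pi$ of degree less than $\nu$ satisfies $\sup_{\mB}|\D^i(u-\pi)|\lesssim\ell^{\nu-i-d/p}\|\D^\nu u\|_{L^p(\mB)}$ for all $0\le i<\nu-d/p$.
\item[(c)] If a convex body $K$ contains a ball of radius $\varrho$, every polynomial $\pi$ of degree at most $\nu$ satisfies $\max_K|\nabla\pi|\le2\nu^2\varrho^{-1}\max_K|\pi|$. On $[0,1]$, one has $\max|\pi'|\le2\nu^2\max|\pi|$.
\item[(d)] For $m\ge2$ independent points with a common law on $\mR^d$, with probability at least $1-1/m$, every ellipsoid of probability at least $C_d(\log m)/m$ contains one of the points.
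\end{enumerate}
\end{lemma}

For a matrix $M$ with singular values $\sigma_1(M)\ge\dots\ge\sigma_d(M)$, put
\[
N(M,\ell)=\prod_{i=1}^d\max\{1,\sigma_i(M)/\ell\}.
\]
Up to constants, this is the number of balls of radius $\ell$ needed to cover $M\mX$. Bounding each singular coordinate separately gives
\begin{equation}\label{eq:vol}
\operatorname{vol}\{x\in\mX:|Mx-z|\le2\ell\}\lesssim1/N(M,\ell)\qquad(z\in\mR^d).
\end{equation}
The matrix $F$ is a product of commuting diagonalizable and unipotent matrices. Hence $\sigma_i(F^t)$ and $e^{-a_it}$ agree up to factors polynomial in $1+t$, and
\begin{equation}\label{eq:sv}
\sigma_i(F^t)\approx e^{-a_it}\qquad\text{for }t\lesssim\log m .
\end{equation}

\section{Kaplan--Yorke Dimension and Sampling Resolution}\label{sec:dim}
The two sampling problems are handled together by a parameter $\beta$, the rate at which the initial states can follow the shrinking of $F^t\mX$:
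\[
\beta=0\ \text{ for }\cR=\cR_{\rm unif},\qquad \beta=a_1\ \text{ for }\cR=\cR_{\rm opt}.
\]

\begin{definition}\label{def:dim}
Let $\varphi(k)=\sum_{i\le k}(a_i-\beta)$ for $k=0,\dots,d$, extended linearly between integers. Set
\[
\mu=p(q+2)a_1+\big(p(\nu-q)-d\big)\beta,\qquad
d_*=\max\{k\in[0,d]:\varphi(k)\le\mu\},\qquad \gamma=\frac{d-d_*}{p}.
\]
The \emph{resolution} at time $t$ and the \emph{critical length constant} are the following maxima over integers $k$:
\[
h_t=\max_{1\le k\le d}\Big(\frac{e^{-t\varphi(k)}}{m}\Big)^{1/k},\qquad
\tau=\max_{d_*<k\le d}\ \frac1{\varphi(k)}\Big(\frac{k(\nu-q)}{d(\nu-q-\gamma)}-1\Big),
\]
with $\tau=0$ if $d_*=d$.
\end{definition}

The real number $d_*$ is formed like the Kaplan--Yorke dimension \cite{KY}, and the underlying count of balls covering an ellipsoid is that of \cite{DO,Fal}. Note that $\tau>0$ whenever $\gamma>0$, by the term $k=d$. For real $t\ge0$ and $h>0$, define
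\begin{align}
\bar N(t,h)&=\prod_{i=1}^d\max\{1,e^{-(a_i-\beta)t}/h\}=\max_{k\in[0,d]}e^{-t\varphi(k)}h^{-k},\label{eq:Nbar}\\
E(t,h)&=h^{\nu-q-d/p}\big(e^{-\mu t}/\bar N(t,h)\big)^{1/p}.\notag
\end{align}
The maximum in \eqref{eq:Nbar} is attained at an integer. By \eqref{eq:sv},
\begin{equation}\label{eq:E}
E(t,h)\approx\|F^t\|^{q+2}\,\ell^{\nu-q-d/p}\,N(F^t,\ell)^{-1/p}\qquad\text{for }\ell=e^{-\beta t}h,\quad t\lesssim\log m .
\end{equation}
This will be the error caused by leaving scale $\ell$ unresolved on $F^t\mX$.

\begin{lemma}\label{lem:exp}
Let $m\ge2$, $t\ge0$, $\Lambda\ge1$ and $0<h\le1$.
\begin{enumerate}
\item[(a)] We have $h_t\le e^{-(a_1-\beta)t}m^{-1/d}$, with equality at $t=0$. Moreover,
\[
\bar N(t,h_t/\Lambda)\ge\Lambda m,\qquad \bar N(t,\Lambda h_t)\le\max\{1,m/\Lambda\},\qquad E(t,h_t)\le m^{-(\nu-q)/d}.
\]
\item[(b)] We have $E(t,h)\le h^{\nu-q-\gamma}$. If $\gamma>0$, equality holds at $t_*(h)=\log(1/h)/(a_{\lfloor d_*\rfloor+1}-\beta)$.
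\item[(c)] If $T\ge\tau\log m$, then $h_T^{\nu-q-\gamma}\le m^{-(\nu-q)/d}$. If $0\le T\le\tau'\log m$ with $\tau'<\tau$, then $h_T^{\nu-q-\gamma}\ge m^{c-(\nu-q)/d}$ for some $c=c(\tau')>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim follows from $\varphi(k)\ge k(a_1-\beta)$. At $h=h_t$, the largest term of \eqref{eq:Nbar} with integer $k\ge1$ equals $m$. This gives the next two claims and $\bar N(t,h_t)=m$. The last claim follows because $\nu-q>d/p$ and $\mu>0$.

(b) Taking $k=d_*$ in \eqref{eq:Nbar} gives $\bar N(t,h)\ge e^{-\mu t}h^{-d_*}$, which is the inequality. If $d_*<d$, then $\varphi(d_*)=\mu$ and $a_{\lfloor d_*\rfloor+1}>\beta$. At $t=t_*(h)$, the concave function $-t\varphi(k)-k\log h$ is constant on $[\lfloor d_*\rfloor,\lfloor d_*\rfloor+1]$, so it is maximal at $d_*$.

(c) The inequality $h_T^{\nu-q-\gamma}\le m^{-(\nu-q)/d}$ is equivalent to
\[
T\varphi(k)\ge\Big(\frac{k(\nu-q)}{d(\nu-q-\gamma)}-1\Big)\log m\qquad(k=1,\dots,d).
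\]
For $k\le d_*$ the right side is nonpositive, since $k(\nu-q)\le(d-p\gamma)(\nu-q)\le d(\nu-q-\gamma)$. The other conditions say that $T\ge\tau\log m$. If $T\le\tau'\log m$, one of them fails by a fixed multiple of $\log m$.
\end{proof}

\section{Lower Bounds on the Estimation Error}\label{sec:lower}
We use the classical method of hiding bumps with random signs between the samples (see \cite{KU}). The bumps are put into the conjugacy $\theta$, inside a shell that each orbit visits at most once. Their effect on the series \eqref{eq:P} can then be computed exactly.

\subsection{Perturbations Seen at a Single Time}
Fix $\delta>0$ so small that $\delta'=\sqrt d\,\delta$ satisfies $\|F\|(\frac12+2\delta')<\frac12-2\delta'$. Let $t\ge1$ be an integer, $\sigma_i=\sigma_i(F^t)$, and $0<\ell\le\delta\sigma_1$. Use right singular coordinates for $x$ and left singular coordinates for $z$, so that $z=F^tx$ reads $z_i=\sigma_ix_i$. With $L_i=\max\{\delta\sigma_i,\ell\}$, put
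\begin{align*}
U&=\{|x_1-\tfrac12|\le\delta,\ |x_i|\le\delta\text{ for }i\ge2\},\\
W&=\{|z_1-\tfrac12\sigma_1|\le L_1,\ |z_i|\le L_i\text{ for }i\ge2\}.
\end{align*}
Then $F^tU\subset W$, and $\big||z|/\sigma_1-\frac12\big|\le\delta'$ on $W$. By the choice of $\delta$, every orbit of $F$ meets the wider shell
\[
S=\{z:\ \big||z|/\sigma_1-\tfrac12\big|\le2\delta'\}
\]
at most once.

Divide the $i$th side of $W$ into $\lfloor L_i/\ell\rfloor$ equal parts. This gives $N\asymp N(F^t,\ell)$ open \emph{cells} $Z$, with sides between $2\ell$ and $4\ell$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Let $\chi_Z$ be the tensor product of copies of $\chi$, rescaled to $Z$.

If $b$ vanishes outside $W$ and $|b|+|\nabla b|\le\frac12$, then $\theta_b(z)=(1+b(z))z$ is a diffeomorphism of $\mX$. It is the identity outside $W$ and maps $W$ onto itself. Put $f_b=\theta_b\circ F\circ\theta_b^{-1}$. We say that the trajectory from $x$ \emph{hits} $Z$ if $F^j\theta_b^{-1}(x)\in Z$ for some $j\le T+1$. Each trajectory hits at most one cell.

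\begin{lemma}\label{lem:test}
Let $b=b_0+\eta\sum_Z\xi_Z\chi_Z$, where $\eta>0$, the $\xi_Z$ are independent uniform signs, and $b_0\in C^{\max\{1,\bar q\}}$ vanishes outside $W$. Suppose that $|b|+|\nabla b|\le\frac12$ for all signs. If the data come from $f_b$, every estimator satisfies
\[
\Pr\big(\err_q\ge c\,\eta\,\sigma_1^{q+2}\ell^{-q}\big)\ge\tfrac12\Pr(\text{at most $N/2$ cells are hit}),
\]
where $c\asymp1$. This remains true if the initial states are chosen adaptively.
\end{lemma}
\begin{proof}
Condition on the randomness of the design and the estimator. Let $b'$ be obtained from $b$ by reversing the signs of all cells that are not hit. Then $\theta_{b'}=\theta_b$ at all points $F^j\theta_b^{-1}(x^{(i)})$ with $j\le T+1$. So the data, any adaptive choices, and the set of hit cells are unchanged. Thus $b\mapsto b'$ is an involution on sign vectors that preserves the estimate. By the triangle inequality, it suffices to show that the two targets are at distance $\gtrsim\eta\sigma_1^{q+2}\ell^{-q}$ when at least $N/2$ signs are reversed.

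An orbit of $F$ starting at $x\in U$ meets $W$ only at time $t$. Hence $f_b^j(x)=F^jx$ for $j\ne t$, and $f_b^t(x)=(1+b(F^tx))F^tx$. The point $y=(\frac12-2\delta',0,\dots,0)$ has $F^ty\in S\setminus W$, so $f_b^j(y)=F^jy$ for all $j$. With $g=(b-b')\circ F^t$, equation \eqref{eq:P} gives, for $x\in U$,
\begin{align*}
\big[(P_b-P_{b'})\kappa(y,\cdot)\big](x)&=\sigma_1^2\,x_1y_1\,g(x),\\
v_b(x)-v_{b'}(x)&=|F^tx|^2\,\big(2+b(F^tx)+b'(F^tx)\big)\,g(x).
\end{align*}
On $U$ we have $x_1\ge\frac14$, and restriction is bounded from $H$ to $W^{s,2}(U)$. In both cases, the distance between the targets is therefore $\gtrsim\sigma_1^2\|g\|_{W^{q,2}(U)}$.

The preimages of the cells divide $U$ into $N$ congruent boxes. In a direction with $L_i=\delta\sigma_i$, which includes $i=1$, the side of such a box is mapped onto the side of its cell. In any other direction it is mapped onto a concentric subinterval, on at least half of which the factor $\chi$ equals $1$. Consequently
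\[
\|g\|_{L^2(U)}\asymp\eta,\qquad\|\partial_1g\|_{L^2(U)}\asymp\eta\sigma_1/\ell .
\]
This settles $q=0$. For $q=s>1$, the interpolation inequality $\|g\|_{W^{1,2}}\lesssim\|g\|_{L^2}^{1-1/s}\|g\|_{W^{s,2}}^{1/s}$ gives $\|g\|_{W^{s,2}(U)}\gtrsim\eta(\sigma_1/\ell)^s$.
\end{proof}

\subsection{Lower Bound for All Estimators and Designs}
\begin{theorem}\label{th:lower}
Assume \eqref{eq:standing}, and let $m$ be sufficiently large.
\begin{enumerate}
\item[(i)] The minimax error from $m$ trajectories is $\gtrsim m^{-(\nu-q)/d}$, even if they are infinitely long and their initial states are chosen adaptively.
\item[(ii)] For both values of $\beta$, we have $\cR(m,T)\gtrapprox h_T^{\nu-q-\gamma}$, uniformly in $T\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $b_0=0$ and $\eta=c'\ell^{\nu-d/p}N^{-1/p}$. Then $\|b\|_{W^{\nu,p}}\lesssim c'$, so $|b|+|\nabla b|\le\frac12$ for a small constant $c'$. Since $\theta_b^{-1}(x)=x/(1+b(\theta_b^{-1}(x)))$, Lemma~\ref{lem:tools}(a) shows that $O\circ f_b\circ O^{-1}\in\cF$ for every orthogonal $O$. The error threshold in Lemma~\ref{lem:test} is then of order
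\begin{equation}\label{eq:threshold}
\sigma_1^{q+2}\,\ell^{\nu-q-d/p}\,N^{-1/p}.
\end{equation}

(i) Take $t=1$ and $\ell\asymp m^{-1/d}$ with $N\ge2m$. At most $m$ cells are hit, and \eqref{eq:threshold} is of order $m^{-(\nu-q)/d}$.

(ii) By (i) and Lemma~\ref{lem:exp}(c), we may assume that $\gamma>0$ and $T<\tau\log m$. Let $\Lambda$ be a power of $\log m$, to be chosen, and set
\[
t=\lfloor t_*(h_T)\rfloor+1,\qquad h=h_T/\Lambda,\qquad\ell=e^{-\beta t}h .
\]
Then $t\lesssim\log m$. Also $\sigma_1\ge e^{-a_1t}\gtrsim e^{-\beta t}h_T$, so $\ell\le\delta\sigma_1$ for large $m$.

Draw $O$ from the Haar measure, independently of the signs and the design, and let $f=O\circ f_b\circ O^{-1}$. Both errors are invariant under rotations. We may therefore apply Lemma~\ref{lem:test} conditionally on $O$, with initial states $O^{-1}x^{(i)}$. The trajectory from $O^{-1}x$ can hit a cell only if $F^jO^{-1}x\in W$ for some $j\le T+1$. We claim that, for each initial state $x$ and each such $j$,
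\begin{equation}\label{eq:hit}
\Pr(F^jO^{-1}x\in W)\lessapprox N/\bar N(j,h),
\end{equation}
with hidden factors independent of $\Lambda$.

To prove this, consider the box $W'=\{0\le z_1\le\sigma_1,\ |z_i|\le L_i\text{ for }i\ge2\}$. It contains $\lambda W$ for all $\lambda\in[0,1]$, and it is covered by $\lesssim N$ balls of radius $\ell$. For the uniform design, $O^{-1}x$ is uniform in $\mX$. By \eqref{eq:vol}, the probability is $\lesssim N/N(F^j,\ell)$, which gives \eqref{eq:hit} with $\beta=0$.

For an arbitrary design, condition on $x$ and write $\varrho=|x|$. The probability is zero unless $\varrho\|F^j\|\ge\sigma_1/4$. Choose an independent $\lambda\in[0,1]$ with density $d\lambda^{d-1}$, so that $\lambda O^{-1}x$ is uniform in $\varrho\mX$. Then
\[
\Pr(F^jO^{-1}x\in W)\le\Pr(F^j\lambda O^{-1}x\in W')\lesssim\frac{N}{N(\varrho F^j,\ell)}\lesssim\frac{N}{N(\sigma_1F^j/\|F^j\|,\ell)} .
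\]
By \eqref{eq:sv}, the last matrix has singular values $\approx e^{-a_1t}e^{-(a_i-a_1)j}$. This gives \eqref{eq:hit} with $\beta=a_1$.

For $j\le T+1$, Lemma~\ref{lem:exp}(a) gives $\bar N(j,h)\gtrsim\bar N(T,h)\ge\Lambda m$. The expected number of hit cells is thus $\lessapprox(T+2)N/\Lambda$. It is at most $N/4$ if $\Lambda$ is a sufficiently high power of $\log m$. At most $N/2$ cells are then hit with probability at least $\frac12$.

By Lemma~\ref{lem:test}, some choice of $O$ and the signs forces an error of order at least \eqref{eq:threshold} with probability at least $\frac14$. By \eqref{eq:E} and Lemma~\ref{lem:exp}(b), this quantity is $\approx E(t,h)\approx E(t_*(h_T),h_T)=h_T^{\nu-q-\gamma}$.
\end{proof}

\subsection{Necessity of Extra Smoothness}
\begin{proposition}\label{prop:norate}
Let $s>d/2$ be an integer, and let $\epsilon_m>0$ tend to zero. For each $m$, fix a design, a trajectory length and an estimator $\hat P_m$. There is a system $f=\theta\circ F\circ\theta^{-1}$, with the components of $\theta$ and $\theta^{-1}$ in $\Phi^s$, such that
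\[
\limsup_{m\to\infty}\ \Pr\big(\|\hat P_m-P\|_{\HS}\ge\epsilon_m\big)\ge\tfrac12 .
\]
If $F=\lambda I$ with $\lambda>0$ sufficiently small, then also $\|A\|<1$, and the kEDMD estimate has $r(\hat A)<1$ for every data set.
\end{proposition}
\begin{proof}
Take $t=1$ and a sequence $m_1<m_2<\cdots$. At level $k$, choose $\ell_k\asymp m_k^{-1/d}$ giving at least $2m_k$ cells, and put $\eta_k=C\epsilon_{m_k}\ell_k^s$. If $m_1$ is large, all levels have the same box $W=FU$. Let $b$ be the sum of all levels, with independent signs. Then $\|b\|_{C^s}\lesssim C\sum_k\epsilon_{m_k}$, which we make as small as we wish by choosing the $m_k$. Hence $\theta=\theta_b$ and its inverse have components in $\Phi^s$, and the computation leading to \eqref{eq:decay} gives $\|f^t\|_H\lesssim\|F^t\|$.

Apply Lemma~\ref{lem:test} to level $k$, conditionally on the other levels. For a suitable constant $C$, the error at $m=m_k$ is at least $\epsilon_{m_k}$ with probability at least $\frac12$, on average over the signs. By the reverse Fatou lemma, some fixed choice of all signs gives the stated upper limit.

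For $0<\lambda\le1$ we have $\|u(\lambda\,\cdot)\|_{W^{s,2}}\lesssim\|u\|_\infty+\lambda^{s-d/2}\|\D^su\|_{L^2}\lesssim\|u\|_{W^{s,2}}$, with constants independent of $\lambda$. So composition with $\lambda I$ has norm $O(\lambda)$ on $H$. Composition with $\theta^{\pm1}$ is bounded independently of $\lambda$, whence $\|A\|<1$ for small $\lambda$. Finally, $\hat A$ is $A$ followed by the orthogonal projection onto the span of the sampled kernel functions. Therefore $r(\hat A)\le\|A\|$.
\end{proof}

The last system satisfies all hypotheses of \cite[Theorem~2]{TY}, which would give a polynomial rate for uniform snapshot pairs. The discrepancy arises in \cite[Lemma~5]{TY}. The estimate quoted there from \cite{Koehne} concerns the operator norm from the RKHS to the bounded continuous functions, whereas it is used as a norm from $H$ to $H$.

\section{Interpolation-based Estimation and Its Error}\label{sec:upper}
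Let $\hat f$ be the map of least $\cG^{\nu,p}$ norm that agrees with all observed pairs. Any equivalent norm may be used, so for $p=2$ this is interpolation with a linear--radial kernel of order $\nu$. Define $\hat v$ and $\hat P$ by putting $\hat f$ into \eqref{eq:P}, and set them to zero if the series are not defined. This estimator does not use $F$ or $R$. By Lemma~\ref{lem:tools}(a), the maps
\[
\hat f,\qquad g=\hat f-f,\qquad G=g\circ\theta
\]
all have $\cG^{\nu,p}$ norm $\lesssim1$.

\subsection{Perturbation of the Lyapunov Operator}
\begin{lemma}\label{lem:pert}
If $\|g\|_{C^1}$ is below a sufficiently small constant, then the series for $\hat f$ converge and
\[
\err_q\lesssim\sum_{t\ge0}\|F^t\|\,\|G\circ F^t\|_{\cG^{q,2}} .
\]
\end{lemma}
\begin{proof}
The set $f(\mX)=\theta(F\mX)$ has distance $\gtrsim1$ from $\partial\mX$, so $\hat f(\mX)\subset\mX$. By \eqref{eq:decay}, there is a fixed $t_1$ with $\operatorname{Lip}(f^{t_1})\le\frac14$. The derivatives $\D f$, $f\in\cF$, are equicontinuous. Hence $\operatorname{Lip}(\hat f^{t_1})\le\frac12$ when $\|g\|_{C^1}$ is small.

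By the chain rule, $\|\D^i\hat f^{(k+1)t_1}\|_\infty$ is at most $\frac12\|\D^i\hat f^{kt_1}\|_\infty$ plus bounded multiples of products of two or more lower derivatives of $\hat f^{kt_1}$. Induction on $i$, together with $\hat f(0)=0$, gives $\|\hat f^t\|_{C^{\bar q+1}}\lesssim2^{-t/t_1}$. Telescoping yields
\[
\Delta_t:=\hat f^t-f^t=\sum_{j<t}J_{t,j}\,(g\circ f^j),\qquad
J_{t,j}=\int_0^1(\D\hat f^{\,t-1-j})\circ(f+\lambda g)\circ f^j\,d\lambda ,
\]
where $\|J_{t,j}\|_{C^{\bar q}}\lesssim2^{-(t-j)/t_1}$.

For $q=s$, let $\|\cdot\|_*$ denote the norm of $H^d$. For $q=0$, let it denote the Euclidean norm of the value at a fixed point $x$. In either case, $\|\Delta_t\|_*\lesssim\sum_{j<t}2^{-(t-j)/t_1}\|g\circ f^j\|_*$. By \eqref{eq:decay}, both $\|f^j\|_*$ and $\|g\circ f^j\|_*$ are $\lesssim\|F^j\|$. Since $\|F^t\|$ decreases in $t$, Young's convolution inequality gives
\[
\sum_t\big(2\|f^t\|_*\|\Delta_t\|_*+\|\Delta_t\|_*^2\big)\lesssim\sum_j\|F^j\|\,\|g\circ f^j\|_* .
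\]
The left side bounds $\|\hat P-P\|_{\HS}$ or $|\hat v(x)-v(x)|$, respectively. In the second case we take $L^2$ norms in $x$. The claim follows from $g\circ f^j=G\circ F^j\circ\theta^{-1}$.
\end{proof}

\subsection{Sampling Inequality on Thin Ellipsoids}
The next lemma follows the local polynomial method for functions with scattered zeros \cite{NWW}. We need a version whose constants do not depend on the eccentricity of the sampled set, and which retains the linear factor of the kernel.

\begin{lemma}\label{lem:sampling}
There is a constant $c_0>0$ with the following property. Let $M,M'$ be invertible, with $\|M\|\le1$ and either $\|M'\|\le\|F\|$ or $M=M'=I$. Let $0<\ell\le\|M\|$ and $\alpha=\|M\|\|M'\|$. Suppose that $G\in\cG^{\nu,p}$ and that $G\circ M$ has a zero in every convex subset of $\mX$ of volume at least $c_0/N(M,\ell)$. Then
\[
\|G\circ MM'\|_{\cG^{q,2}}\lesssim\alpha\,(1+\alpha/\ell)^q\,\ell^{\nu-d/p}\,N(MM',\ell)^{-1/p}\,\|G\|_{\cG^{\nu,p}} .
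\]
\end{lemma}
\begin{proof}
We may assume that $G(z)=z\cdot u(z)$ is scalar, with $u$ extended to $\mR^d$ and $\|u\|_{W^{\nu,p}(\mR^d)}\le1$. Put
\[
\omega(z)=\ell^{\nu-d/p}\|\D^\nu u\|_{L^p(\mB(z,\ell))},\qquad\omega^*(z)=\ell^{\nu-d/p}\|\D^\nu u\|_{L^p(\mB(z,2\ell))} .
\]

\emph{Pointwise bound.} Fix $y\in M'\mX$ and $z=My$. Apply Lemma~\ref{lem:tools}(b) to $u$, and set $\Pi(\zeta)=\zeta\cdot\pi(\zeta)$. This polynomial has degree at most $\nu$, and
\begin{equation}\label{eq:BH}
|\D^i(G-\Pi)|\lesssim(|z|+\ell)\,\ell^{-i}\omega(z)\quad\text{on }\mB(z,\ell),\qquad i\le\bar q+1 .
\end{equation}
Let $K=\{y'\in\mX:|My'-z|\le\ell\}$. If $\|M'\|\le\|F\|$, then $|y|\le\|F\|<1$, so $K$ contains a box centered at $y$ with sides $\asymp\min\{1,\ell/\sigma_i(M)\}$. If $M=I$, then $K$ contains a ball of radius $\ell/2$. In both cases, $K$ has volume $\gtrsim1/N(M,\ell)$ and contains a ball of radius $\gtrsim\ell/\|M\|$.

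Let $y_*$ maximize $|\Pi\circ M|$ on $K$. Apply Lemma~\ref{lem:tools}(c) on the segments from $y_*$. It shows that $|\Pi\circ M|$ is at least half its maximum on $y_*+(K-y_*)/(4\nu^2)$. For small $c_0$, this convex set contains a zero of $G\circ M$. By \eqref{eq:BH}, it follows that $\max_K|\Pi\circ M|\lesssim(|z|+\ell)\omega(z)$. Lemma~\ref{lem:tools}(c) on $K$ and \eqref{eq:BH} now give
\[
|\D^i(G\circ M)(y)|\lesssim(|z|+\ell)\,(\|M\|/\ell)^i\,\omega(z).
\]
With $\Gamma=G\circ MM'$ and $\varrho=\ell/\alpha$, we obtain
\begin{equation}\label{eq:point}
|\D^i\Gamma(x)|\lesssim\alpha\,(|x|+\varrho)\,\varrho^{-i}\,\omega(MM'x)\qquad(x\in\mX,\ i\le\bar q+1).
\end{equation}

\emph{Division by the linear factor.} Since $\Gamma(0)=0$, we have $\Gamma(x)=x\cdot\tilde u(x)$ for
\[
\tilde u(x)=\chi\Big(\frac{|x|}\varrho\Big)\int_0^1\nabla\Gamma(\lambda x)\,d\lambda+\Big(1-\chi\Big(\frac{|x|}\varrho\Big)\Big)\frac{\Gamma(x)\,x}{|x|^2}.
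\]
The first term is supported in $|x|\le\varrho$, where $\omega(MM'\lambda x)\le\omega^*(MM'x)$. The second is supported in $|x|\ge\varrho/2$. The Leibniz rule and \eqref{eq:point} therefore give $|\D^i\tilde u(x)|\lesssim\alpha\varrho^{-i}\omega^*(MM'x)$ for $i\le\bar q$. Interpolating between $L^2$ and $W^{\bar q,2}$, and using $p\ge2$, we get
\[
\|\tilde u\|_{W^{q,2}}\lesssim\alpha\,(1+1/\varrho)^q\,\|\omega^*\circ MM'\|_{L^p(\mX)} .
\]
Finally, Fubini's theorem and \eqref{eq:vol} give $\|\omega^*\circ MM'\|_{L^p(\mX)}^p\lesssim\ell^{p\nu-d}/N(MM',\ell)$.
\end{proof}

\subsection{Error Bound and the Critical Trajectory Length}
\begin{theorem}\label{th:upper}
Assume \eqref{eq:standing}. Draw the initial states independently: uniformly if $\beta=0$, and with density proportional to $(|x|+m^{-\nu})^{-d}$ if $\beta=a_1$. For all sufficiently large $m$, uniformly in $T\ge0$ and $f\in\cF$, the interpolation estimator satisfies
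\[
\err_q\lessapprox m^{-(\nu-q)/d}+h_T^{\nu-q-\gamma}
\]
with probability at least $1-1/m$.
\end{theorem}
\begin{proof}
Put $z^{(i)}=\theta^{-1}(x^{(i)})$, so that $G(F^jz^{(i)})=0$ for $j\le T$. Call a radius $\varrho$ \emph{admissible} if $\varrho=1$ when $\beta=0$, or if $m^{-\nu}\le\varrho\le1$ when $\beta=a_1$. The map $\theta$ is bi-Lipschitz and fixes the origin. So for admissible $\varrho$, the density of $z^{(i)}$ on $\varrho\mX$ is $\gtrsim\varrho^{-d}/\log m$.

By John's theorem, a convex body contains an ellipsoid with at least $d^{-d}$ times its volume. Lemma~\ref{lem:tools}(d) thus gives the following event probability at least $1-1/m$:
\begin{equation}\label{eq:net}
\begin{gathered}
\text{for each admissible $\varrho$, every convex subset of $\varrho\mX$}\\
\text{of volume at least $C\varrho^d(\log m)^2/m$ contains some $z^{(i)}$.}
\end{gathered}
\end{equation}
We work on this event. The zeros of $g$ then have fill distance tending to zero, and bounded subsets of $\cG^{\nu,p}$ are relatively compact in $C^1$. Hence $\|g\|_{C^1}\to0$ uniformly, and Lemma~\ref{lem:pert} applies.

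Let $S_t=\|F^t\|\|G\circ F^t\|_{\cG^{q,2}}$. By \eqref{eq:decay} with $\theta$ the identity, $S_t\lesssim\|F^t\|^2$. The terms with $t>(\nu/a_1)\log m$ therefore sum to $\lessapprox m^{-2\nu}$. It remains to bound each of the $O(\log m)$ other terms.

For $t=0$, take $j=0$, $\varrho=1$ and $M=M'=I$. For $t\ge1$, take
\[
j=\min\{T,t-1\},\qquad M=\varrho F^j,\qquad M'=F^{t-j}/\varrho,\qquad
\varrho=\begin{cases}1,&\beta=0,\\ \|F^{t-j}\|/\|F\|,&\beta=a_1.\end{cases}
\]
The radius $\varrho$ is admissible, $MM'=F^t$, and $\|M'\|\le\|F\|$ for $t\ge1$. By \eqref{eq:sv},
\[
\sigma_i(M)\approx e^{-\beta t}e^{-(a_i-\beta)j},\qquad\|M\|\|M'\|\approx e^{-a_1t}.
\]
Put $\ell=\Lambda e^{-\beta t}h_j$, where $\Lambda$ is a power of $\log m$. Lemma~\ref{lem:exp}(a) gives $\ell\le\|M\|$ for large $m$. It also gives $N(M,\ell)\approx\bar N(j,\Lambda h_j)\le m/\Lambda$, with hidden factors independent of $\Lambda$. The function $G\circ M$ vanishes at those points $z^{(i)}/\varrho$ that lie in $\mX$. For a sufficiently high power $\Lambda$, event \eqref{eq:net} therefore verifies the hypothesis of Lemma~\ref{lem:sampling}, and
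\begin{equation}\label{eq:St}
S_t\lessapprox e^{-2a_1t}\Big(1+\frac{e^{-(a_1-\beta)t}}{h_j}\Big)^q(e^{-\beta t}h_j)^{\nu-d/p}\,\bar N(t,h_j)^{-1/p}.
\end{equation}
The right side is $\asymp E(t,h_j)$ when $h_j\le e^{-(a_1-\beta)t}$. There are three cases.
\begin{itemize}
\item If $t\le T+1$, then $t-j\le1$, and this condition holds by Lemma~\ref{lem:exp}(a). So $S_t\lessapprox E(j,h_j)\le m^{-(\nu-q)/d}$.
\item If $t>T+1$ and $h_T\le e^{-(a_1-\beta)t}$, then $S_t\lessapprox E(t,h_T)\le h_T^{\nu-q-\gamma}$ by Lemma~\ref{lem:exp}(b).
\item Otherwise $\beta=0$, $j=T$ and $e^{-a_1t}<h_T$, so \eqref{eq:St} gives $S_t\lessapprox h_T^{\nu+2-d/p}$. Here $d_*a_1\le\varphi(d_*)\le p(q+2)a_1$, which implies $\nu+2-d/p\ge\nu-q-\gamma$.
\end{itemize}
Summing over $t$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
Assume \eqref{eq:standing}. For $\cR_{\rm unif}$ (with $\beta=0$) and for $\cR_{\rm opt}$ (with $\beta=a_1$), uniformly in $T\ge0$,
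\[
\cR(m,T)\approx m^{-(\nu-q)/d}+h_T^{\nu-q-\gamma}.
\]
In particular, the following hold.
\begin{enumerate}
\item[(a)] Snapshot pairs give $\cR(m,0)\approx m^{-(\nu-q-\gamma)/d}$. For uniform pairs, $\gamma>0$ if and only if $|\det F|<r(F)^{p(q+2)}$. For the best prescribed pairs, $\gamma>0$ if and only if $|\det F|<r(F)^{p(\nu+2)}$.
\item[(b)] If $T\ge\tau\log m$, then $\cR(m,T)\approx m^{-(\nu-q)/d}$. If $T\le\tau'\log m$ for a fixed $\tau'<\tau$, the error is larger by a positive power of $m$.
\item[(c)] With $T=\lceil\tau\log m\rceil$ and $n=m(T+1)$ evaluations of $f$, the error is $\approx n^{-(\nu-q)/d}$. No adaptive scheme with $n$ evaluations has a better exponent.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:lower} and~\ref{th:upper}. For (a), note that $h_0=m^{-1/d}$, that $\gamma>0$ means $\varphi(d)>\mu$, and that $|\det F|=e^{-\sum_i a_i}$. Part (b) is Lemma~\ref{lem:exp}(c). For (c), any $n$ evaluations are contained in $n$ trajectories, so Theorem~\ref{th:lower}(i) applies.
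\end{proof}

\section{Example with Two Time Scales}\label{sec:example}
Let $d\ge4$ be even and $a>0$, and take one slow mode and $d-1$ fast ones:
\[
F=\operatorname{diag}(e^{-a},e^{-9a},\dots,e^{-9a}),\qquad p=2,\qquad\nu=d/2+2,\qquad q=0 .
\]
For $\beta=0$ we have $\varphi(k)=(9k-8)a$ on $[1,d]$ and $\mu=4a$, so $d_*=4/3$. For $\beta=a$ we have $\varphi(k)=8(k-1)a$ on $[1,d]$ and $\mu=8a$, so $d_*=2$. In both cases $\nu-\gamma=2+d_*/2$. Corollary~\ref{cor:main} gives the following numbers of evaluations of $f$ as necessary and sufficient for an $L^2$ error $\epsilon$ in $v$, up to logarithmic factors and constants depending on $d$ and the class.
\begin{center}
\begin{tabular}{lc}
\hline
Data & Evaluations\\
\hline
Uniform snapshot pairs & $\epsilon^{-3d/8}$\\
Best prescribed snapshot pairs & $\epsilon^{-d/3}$\\
Trajectories of critical length & $\epsilon^{-2d/(d+4)}$\\
\hline
\end{tabular}
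\end{center}
The first two exponents grow linearly with $d$, and the third stays below $2$. The maximum defining $\tau$ is attained at $k=d$. The critical lengths for uniform and for optimal initial states are, respectively,
\[
\frac{3d-4}{16a(9d-8)}\,\log m\qquad\text{and}\qquad\frac{d-2}{48a(d-1)}\,\log m .
\]
By contrast, a planar Jacobian with complex eigenvalues, as in the Li\'enard example of \cite{TY}, has $a_1=a_2$ and hence $\gamma=0$. For such a Jacobian, uniform snapshot pairs already give the best exponent.

\section{Conclusion}
For linearizable systems in a sufficiently smooth Sobolev ball, we determined the minimax error of the Lyapunov operator and the Lyapunov function from exact data, up to logarithmic factors and for every trajectory length. When the Jacobian is stiff, no prescribed placement of snapshot pairs reaches the rate given by trajectories of logarithmic length. The effect occurs on RKHS balls ($p=2$), and for a fixed Jacobian it disappears when $p$ is large enough.

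The optimal estimator interpolates the dynamics and then sums the Lyapunov series. We have not shown that the matrix ALE built from kEDMD attains the same rates. The exact logarithmic factors and the critical length under noise also remain open.

\end{document}
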